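# Grafted Hypersequents for All Euclidean Modal Logics and Their Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuznets and Lellmann gave cut-free grafted hypersequent calculi with coNP proof search for K5 and KD5. We construct finite cut-free calculi of bounded nesting depth with coNP proof search for every consistent normal extension $L$ of K5. We do the same for every fixed shift $L^{(d)}$, axiomatised by the formulae $\Box^dA$ with $A\in L$. We also determine how much nesting is needed by *local* calculi. Their rules preserve validity, are closed under substitution, inspect formulae to a bounded height, and have the polarity-preserving subformula property. The least depth of a local calculus for $L^{(d)}$ is $d+\rho(L)$, where $\rho(L)\in\{0,1,2\}$ is read off the finite frames of $L$. This identifies the extensions of K5 that have local calculi in the original grafted format, confirms the conjecture of Kuznets and Lellmann on shift Euclideanity, and shows that for local calculi the hierarchy of trunk depths is strict.

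## 1 Introduction

Cut-free calculi for logics containing the Euclidean axiom

$$(5)\quad \Diamond\Box p\to\Box p$$

usually work with more structure than a single sequent provides. Kuznets and Lellmann [KL16] showed that little is needed for K5 and KD5. Their *grafted hypersequents* consist of one sequent, the trunk, and one layer of further sequents, the crown. The resulting calculi admit cut and support proof search in coNP.

There are, however, infinitely many normal extensions of K5. All of them are in coNP [HR07], so one may ask whether all have calculi of this kind. Two further problems are posed in the conclusion of [KL16]. The first is the conjecture that a trunk of depth one captures the logic of *shift Euclideanity*, axiomatised by $\Box(\Diamond\Box p\to\Box p)$. The second is whether the required trunk depth yields a hierarchy of logics.

We treat these problems together. Let $L$ be a consistent normal extension of K5, and let $L^{(d)}$ be the least normal logic containing $\Box^dA$ for every $A\in L$. Our main result, Theorem 2.6, has two parts.

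- Each $L^{(d)}$ has a finite cut-free calculus of nesting depth at most $d+2$, with proof search in coNP for fixed $L$ and $d$.
- The least nesting depth of a local calculus for $L^{(d)}$ is $d$, $d+1$ or $d+2$, according to an explicit condition on the finite frames of $L$.

Local calculi (Definition 2.2) may have infinitely many rules and may restrict their contexts. They may not use analytic cuts, which reverse the polarity of a subformula. In this class, some extensions of K5 have no calculus in the original grafted format, and $\mathsf{K5}^{(d)}$ needs trunk depth exactly $d$.

We prove admissibility of cut by constructing countermodels. Unlike [KL16], we do not give a stepwise procedure for reducing cuts.

**Related Work.** The closest successor of [KL16] is the work of van der Giessen, Jalali and Kuznets [GJK23]. Their layered sequents give cut-free calculi with coNP proof search for six logics: K5, KD5, K45, KD45, KB5 and S5. Our logical rules and the saturation method come from these two papers, as does the division of the crown into limbs and twigs. For K5 and KD5, the difference between one and two crown layers is described in [GJK23] as largely notational. We show that for other extensions of K5 it decides whether a local calculus exists.

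The six logics are also covered by Brünnler's nested sequents [Brü09] and Kushida's two-sorted hypersequents [Kus26]. Shvarts [Shv89] gave ordinary sequent calculi for K45 and KD45, which we generalise in Section 5.1. Our structural rules follow the established method of turning frame conditions into rules [Neg05, Lah13], with identity of worlds expressed by merging components.

On the semantic side we rely on the description of the extensions of K5 by Nagle and Thomason [NT85]. The coNP bound for these logics is due to Halpern and Rêgo [HR07], and Hemaspaandra and Schnoor [HS08] proved such bounds for many Horn generalisations of Euclideanness. Our contribution concerning complexity is that cut-free proof search attains the bound.

Limitative results for sequent and hypersequent rules with context restrictions appear in [LP13, Lel14]. They rest on translations between rules and axioms. Our lower bounds concern every nesting depth and make no assumption on how cut elimination is proved.

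**Preliminaries and Notation.** Formulae are built from variables and $\bot$ using $\wedge,\vee,\to,\Box$. We put $\neg A=A\to\bot$, $\top=\neg\bot$ and $\Diamond A=\neg\Box\neg A$. The *height* of a formula is that of its syntax tree, with leaves of height $0$.

A *signed formula* is $\mathsf TA$ or $\mathsf FA$, standing for an antecedent or a consequent occurrence of $A$. It *holds* at a world if $A$ is true, respectively false, there. *Signed subformulae* inherit the sign, except that passing to the antecedent of an implication reverses it.

Throughout, $L$ is a *Euclidean logic*, that is, a consistent normal extension of K5. Note that $L^{(0)}=L$ and that $\mathsf{K5}^{(d)}$ is axiomatised over K by $\Box^d(5)$. The finite rooted Euclidean frames are:

- the irreflexive point $\mathbb I$;
- the clusters $\mathbb C_j$ for $j\ge1$, consisting of $j$ points with the universal relation, any of which can serve as the root;
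- the frames $\mathbb F_{m,n}$ for $m\ge1$ and $n\ge0$, consisting of a cluster of $m+n$ points and an additional root that sees exactly $m$ of them.

Let $\mathcal D$ be the set of those that validate $L$. By [NT85], every formula outside $L$ is false at the root of a model on a frame in $\mathcal D$. Taking generated subframes and bounded morphic images (see also [BT25, Lemma 8]) gives

$$\begin{aligned}
\mathbb F_{m,n}\in\mathcal D&\ \Longrightarrow\ \mathbb C_{m+n}\in\mathcal D\ \text{ and }\ \mathbb F_{m',n'}\in\mathcal D\ \text{ for }1\le m'\le m,\ 0\le n'\le n,\\
\mathbb C_j\in\mathcal D&\ \Longrightarrow\ \mathbb C_{j'}\in\mathcal D\ \text{ for }1\le j'\le j.
\end{aligned}\tag{1}$$

With $\sup\varnothing=0$, we define parameters $s\le t\le c$ in $\mathbb N\cup\{\infty\}$ by

$$s=\sup\{m:\mathbb F_{m,1}\in\mathcal D\},\qquad t=\sup\{m:\mathbb F_{m,0}\in\mathcal D\},\qquad c=\sup\{j:\mathbb C_j\in\mathcal D\}.$$

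## 2 Grafted Hypersequents and Their Depth

**Definition 2.1** (Nested sequents). A *nested sequent* is a finite tree whose nodes contain finite multisets of signed formulae. The *level* of a node is its distance from the root, and the *depth* of the tree is the largest level. If $G$ has $X$ at its root and immediate subtrees $G_1,\dots,G_r$, its *formula interpretation* is

$$\iota(G)=\bigwedge_{\mathsf TA\in X}A\ \to\ \bigvee_{\mathsf FA\in X}A\ \vee\ \bigvee_{i=1}^r\Box\iota(G_i).$$

We call $G$ *valid* in a logic if $\iota(G)$ belongs to it, and *satisfiable* otherwise.

Nested sequents of depth $0$ are ordinary sequents. Those of depth at most $1$ are the grafted hypersequents of [KL16]. More generally, grafted hypersequents with *trunk depth* $d$ are the nested sequents of depth at most $d+1$.

A *realisation* of $G$ in a model maps nodes to worlds so that children go to successors and every signed formula holds at the image of its node. Thus $\iota(G)$ is false at $w$ iff some realisation sends the root to $w$.

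**Definition 2.2** (Local calculi). A *pattern* is an inference with premisses $P_1,\dots,P_r$, where $r\ge0$, and conclusion $P_0$, such that every signed formula in a premiss is a signed subformula of one in $P_0$. A *local calculus of depth $h$* consists of all substitution instances of a possibly infinite set of patterns in which

1. all nested sequents have depth at most $h$, and
2. the heights of all formulae have a common finite bound.

It is a calculus *for* a logic if all its inferences preserve validity in that logic and it derives $\mathsf FA$ for every theorem $A$. It is *finite* if it is given by finitely many schemata, with variables for formulae, multisets of signed formulae, and multisets of subtrees.

A schema with contexts, boxed or not, gives patterns of bounded height when its contexts are filled with variables. In particular, the cut-free calculi of [KL16] are local of depth $1$ once non-atomic initial sequents are allowed.

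We next describe the semantics of $L^{(d)}$. A *$d$-model* is a model in which the endpoint of every path of length $d$ generates a frame in $\mathcal D$. A *standard $d$-model* is obtained from a finite tree of depth at most $d$, with the child relation as accessibility, by making each world of level $d$ the root of its own *attached* frame from $\mathcal D$. A realisation in a standard model is *rooted* if it sends root to root. It then sends nodes of level $j\le d$ to worlds of level $j$.

**Lemma 2.3** (Semantics of shifts). *For a nested sequent $G$, the following are equivalent:*

1. *$G$ is satisfiable in $L^{(d)}$;*
2. *$G$ has a rooted realisation in a standard $d$-model;*
3. *$G$ has a realisation in a $d$-model.*

*Proof.* In a standard $d$-model every path of length $d$ ends in an attached frame, so 2 implies 3. The frame of a $d$-model validates $\Box^dA$ for each $A\in L$, so 3 implies 1.

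Assume 1, and take a world of the canonical model of $L^{(d)}$ at which $\iota(G)$ is false. Starting there, build a tree of copies of canonical worlds. Give each world of level below $d$ one witnessing successor for each subformula $\Box A$ of $\iota(G)$ that is false at it.

A world of level $d$ contains $L$. Hence the truth values it assigns to the subformulae of $\iota(G)$ are jointly $L$-consistent, and are attained at the root of a model on a frame in $\mathcal D$. Attach that model. By induction, all subformulae of $\iota(G)$ keep their truth values at the worlds of the tree, which gives 2. □

**Definition 2.4** (Rank). The *rank* $\rho(L)$ is

- $0$, if $s=0$ and either $t=c$ or $c=1$;
- $2$, if there are $m,n\ge1$ with $\mathbb F_{m,1}\in\mathcal D$, $\mathbb C_{m+n}\in\mathcal D$ and $\mathbb F_{m,n}\notin\mathcal D$;
- $1$, otherwise.

**Example 2.5.** The logics K45 and KD45 have rank $0$. The logics K5, KD5, KB5 and S5 have rank $1$. Let $\mathsf{K5U}$ extend K5 by

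$$\Box q\to\Box\Box(q\vee p)\vee\Box\Box(q\vee\neg p).$$

This axiom is valid on $\mathbb I$ and on all clusters, and it is valid on $\mathbb F_{m,n}$ iff $n\le1$. So $\mathsf{K5U}$ has rank $2$, as witnessed by $m=1$ and $n=2$.

**Theorem 2.6** (Main theorem). *Let $L$ be a Euclidean logic and let $d\ge0$.*

1. *There is a finite local calculus for $L^{(d)}$ of depth $d+\max(1,\rho(L))$ that derives every valid nested sequent of at most that depth. It admits cut and, for fixed $L$ and $d$, has a backwards proof search procedure in coNP.*
2. *The least depth of a local calculus for $L^{(d)}$ is $d+\rho(L)$.*

## 3 Calculi for the Extensions of K5

In this section and the next, $d=0$ and nested sequents have depth at most $2$. The root is the *trunk*. Nodes of level $1$ are *limbs*, nodes of level $2$ are *twigs*, and together they form the *crown*.

Consider a model on $\mathbb C_j$ or $\mathbb F_{m,n}$ and a map sending the trunk to the root. Then:

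> $(\dagger)$ The map sends children to successors iff it sends limbs to successors of the root and twigs into the cluster.

So it does not matter to which limb a twig is attached.

The structural rules use three operations.

- To *merge* two crown nodes is to replace them by one node containing the formulae and the children of both. This node is a limb if either of them was, and otherwise takes the place of one of the two twigs.
- To *promote* a twig is to reattach it as a limb.
- To *sink* the trunk is to move all its formulae into a new limb, leaving the trunk empty.

Figure 1 describes each rule by saying how its premisses are obtained from its conclusion.

**Figure 1: The rules, read from conclusion to premisses**

| Rule | Condition on the conclusion | Premisses |
|---|---|---|
| $\mathsf{Init}$ | a node contains $\mathsf T\bot$, or both $\mathsf TA$ and $\mathsf FA$ | none |
| $\mathsf{Prop}$ | a node contains a signed conjunction, disjunction or implication | the usual ones, keeping the principal formula |
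| $\Box_L$ | the trunk contains $\mathsf T\Box A$ | add $\mathsf TA$ to a limb |
| $\Box_R$ | the trunk contains $\mathsf F\Box A$ | add a new limb $\mathsf FA$ |
| $\mathsf 5$ | a crown node contains $\mathsf T\Box A$ | add $\mathsf TA$ to a crown node, possibly the same one |
| $\mathsf D$ | none | add an empty limb |
| $\mathsf{Cl}$ | $c+1$ crown nodes are chosen | one for each pair of them, with that pair merged |
| $\mathsf{Fr}_{m,n}$ | $m$ limbs and $n$ twigs are chosen | all results of merging two chosen limbs, merging two chosen twigs, promoting one chosen twig, or sinking the trunk |
| $\mathsf{Tw}$ | a crown node contains $\mathsf F\Box A$ | add a new twig $\mathsf FA$ |
| $\mathsf W$ | none | delete all trunk formulae |
| $\mathsf K$ | the trunk is empty and a limb contains $\mathsf F\Box A$ | add a new limb $\mathsf FA$ |
| $\mathsf K'$ | a limb contains $\mathsf F\Box A$, and $s+1$ limbs are chosen | one with a new limb $\mathsf FA$, and one for each pair of chosen limbs, with that pair merged |

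**Definition 3.1** (The calculi). The *common rules* are $\mathsf{Init}$, $\mathsf{Prop}$, $\Box_L$, $\Box_R$ and $\mathsf 5$, together with $\mathsf D$ if $\mathbb I\notin\mathcal D$ and $\mathsf{Cl}$ if $c<\infty$.

- The calculus $\mathcal R_2(L)$ has depth $2$. It consists of the common rules, $\mathsf{Tw}$, and $\mathsf{Fr}_{m,n}$ for each componentwise minimal pair $(m,n)$ with $\mathbb F_{m,n}\notin\mathcal D$.
- The calculus $\mathcal R_1(L)$ has depth $1$. It consists of the common rules, $\mathsf W$ and $\mathsf K$, together with $\mathsf K'$ if $s<\infty$ and $\mathsf{Fr}_{t+1,0}$ if $t<\infty$.

A subset of $\mathbb N^2$ has finitely many minimal elements, and each rule involves boundedly many nodes. Both calculi are therefore finite. They are local, with patterns of height at most $1$.

The calculus $\mathcal R_1(\mathsf{K5})$ is essentially $\mathcal R^*_{\mathsf{K5}}$ of [KL16], with the empty trunk required only in $\mathsf K$. For $\mathsf{K5U}$, the calculus $\mathcal R_2$ has the single structural rule $\mathsf{Fr}_{1,2}$.

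**Proposition 3.2** (Soundness). *All rules of $\mathcal R_1(L)$ and $\mathcal R_2(L)$ preserve validity in $L$.*

*Proof.* Let $f$ be a rooted realisation of the conclusion in a model on a frame in $\mathcal D$. We show that some premiss is satisfiable.

The cases of $\mathsf{Init}$, $\mathsf{Prop}$, $\Box_L$, $\Box_R$ and $\mathsf W$ are immediate. If $\mathsf D$ is present, the root has a successor. For the remaining rules there is a crown node, so the frame has a cluster, and this cluster contains the images of all crown nodes. With $(\dagger)$, this settles $\mathsf 5$ and $\mathsf{Tw}$. It also settles $\mathsf{Cl}$: the cluster has at most $c$ points, so two chosen nodes have the same image. (If $c=0$, no such $f$ exists.)

Consider $\mathsf{Fr}_{m,n}$. If the frame is a cluster, the root is reflexive and the premiss with the sunk trunk is realised. Otherwise the frame is some $\mathbb F_{m',n'}$. Suppose $f$ realises none of the merges and promotions. Then the chosen limbs have distinct images, and the chosen twigs have distinct images not seen by the root. Hence $m\le m'$ and $n\le n'$. By (1), this contradicts $\mathbb F_{m,n}\notin\mathcal D$.

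For $\mathsf K$, send the empty trunk to a point of the cluster. That point sees the images of all limbs and a world at which $A$ is false.

For $\mathsf K'$, either two chosen limbs have the same image, or the root has more than $s$ successors. In the second case the frame is a cluster or some $\mathbb F_{m',0}$. The root then sees the whole cluster, including a world at which $A$ is false. □

## 4 Completeness, Decidability, Complexity

Proof search treats all premisses of each chosen rule and never revises a choice.

**Algorithm 1.** At each nested sequent, perform the first possible step.

1. Close the branch by $\mathsf{Init}$.
2. Apply one of the following:
   - $\mathsf{Prop}$, $\Box_L$ or $\mathsf 5$, provided every premiss adds a signed formula not yet in the node concerned;
   - $\Box_R$ to $\mathsf F\Box A$, provided no limb contains $\mathsf FA$;
   - $\mathsf D$, if it is present and there is no limb.
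3. Apply $\mathsf{Cl}$ or, provided the trunk is non-empty, a rule $\mathsf{Fr}_{m,n}$, if the calculus has such a rule that is applicable.
4. Find $\mathsf F\Box A$ in the crown such that no crown node contains $\mathsf FA$. In $\mathcal R_2(L)$, apply $\mathsf{Tw}$. In $\mathcal R_1(L)$, apply
   - $\mathsf K$, if the trunk is empty;
   - $\mathsf K'$, if the trunk is non-empty and there are more than $s$ limbs;
   - $\mathsf W$, otherwise.
5. Stop, and call the nested sequent *saturated*.

The *size* $N$ of the input counts its nodes and symbols.

**Lemma 4.1** (Termination). *Every branch of the search has length $O(N^3)$.*

*Proof.* Only signed subformulae of the input occur, and there are at most $N$ of them. Along a branch, a formula in the crown stays in the crown, and a formula in a limb stays in a limb. An empty trunk stays empty, and a non-empty crown stays non-empty.

Hence $\Box_R$ creates at most $N$ nodes, and so does step 4. The rule $\mathsf D$ is used at most once, and the trunk is emptied at most once. Thus $O(N)$ nodes are present initially or created later, so there are $O(N)$ merges and promotions.

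Between any two of these $O(N)$ events, each step adds a new signed formula to one of $O(N)$ nodes. There are $O(N^2)$ such steps in each interval. □

**Lemma 4.2** (Countermodels). *Run Algorithm 1 in $\mathcal R_2(L)$, or in $\mathcal R_1(L)$ with $\rho(L)\le1$.*

1. *Every saturated nested sequent is satisfiable.*
2. *If a premiss of a step of the search is satisfiable, so is its conclusion.*

*Proof.* Whenever we use a node as a world, we make $p$ true there iff the node contains $\mathsf Tp$.

1\. Suppose there is no limb. Then $\mathsf D$ is absent, so $\mathbb I\in\mathcal D$. The trunk contains no $\mathsf F\Box A$, and induction on formulae shows that it is realised on $\mathbb I$.

Now suppose there are $a\ge1$ limbs and $b$ twigs. By step 3, $a+b\le c$. Turn the crown into a cluster. Since steps 1, 2 and 4 are impossible, induction on formulae shows that every signed formula of a crown node holds at that node.

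If the trunk is empty, send it to any point of the cluster. Otherwise no rule $\mathsf{Fr}_{m,n}$ of the calculus is applicable, so $\mathbb F_{a,b}\in\mathcal D$. (In $\mathcal R_1(L)$ we have $b=0$ and $a\le t$.) Use the trunk as a root that sees exactly the limbs. Its formulae hold there because steps 1 and 2 are impossible.

2\. For premisses obtained by adding formulae or nodes the claim is clear. For merges and promotions it follows from $(\dagger)$. If the trunk was sunk, send it to the image of the new limb, which sees the whole cluster.

It remains to consider $\mathsf W$. When the search uses it, there are between $1$ and $s$ limbs. Take a rooted realisation of the premiss. Suppose the cluster has $j$ points, of which $m$ are images of limbs. Then $1\le m\le s$, so both $\mathbb F_{m,1}$ and $\mathbb C_j$ are in $\mathcal D$. It follows that $\mathbb F_{m,j-m}\in\mathcal D$: by (1) if $j=m$, and by $\rho(L)\ne2$ if $j>m$.

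Keep the cluster with its valuation, and use the trunk of the conclusion as a new root that sees exactly the $m$ images. Steps 1 and 2 were impossible at the conclusion, so its trunk formulae hold at the new root. □

**Theorem 4.3** (Completeness and complexity). *The calculus $\mathcal R_2(L)$ derives exactly the $L$-valid nested sequents of depth at most $2$. If $\rho(L)\le1$, then $\mathcal R_1(L)$ derives exactly the $L$-valid grafted hypersequents. In both cases Algorithm 1 decides validity in coNP for fixed $L$.*

*Proof.* If all branches close, the search tree is a derivation, and the input is valid by Proposition 3.2. Otherwise some branch ends in a saturated nested sequent, and the input is satisfiable by Lemma 4.2. Each step takes polynomial time, and rules can be selected deterministically. Choosing premisses universally therefore gives a coNP procedure by Lemma 4.1. □

## 5 Extensions and Modifications

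We first remove the crown for logics of rank $0$. We then lengthen the trunk to capture the shifts.

### 5.1 Sequent Calculi for Rank 0

The calculi in this subsection serve only to determine the least depth. We do not claim that they are finite or that they support coNP proof search.

**Proposition 5.1.** *If $\rho(L)=0$, there is a local calculus $\mathcal R_0(L)$ of depth $0$ for $L$ that derives every $L$-valid sequent.*

*Proof.* We include $\mathsf{Init}$, $\mathsf{Prop}$, weakening and contraction, and so may treat sequents as sets. For completeness, we work within the signed subformulae of a given underivable sequent and extend that sequent to a maximal underivable set $X$. A maximal underivable set is not initial, and it contains a premiss of each application of $\mathsf{Prop}$ to it. Valuations are defined as in Lemma 4.2.

*Case 1: $s=0$ and $t=c$.* Here $\mathcal D$ consists of the frames $\mathbb C_j$ and $\mathbb F_{j,0}$ with $j\le c$, and possibly $\mathbb I$. For a finite set $M$ of signed boxed formulae, put

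$$M_{\mathsf T}=\{\mathsf TA:\mathsf T\Box A\in M\},\qquad M_{\mathsf F}=\{\mathsf FA:\mathsf F\Box A\in M\}.$$

A *cover* is a non-empty family of at most $c$ sets whose union is $M_{\mathsf F}$. We add the rules

$$\frac{M,\ M_{\mathsf T},\ \Delta\qquad(\text{for all }\Delta\in\mathcal X)}{M}$$

subject to two conditions. First, $M_{\mathsf F}\neq\varnothing$ or $\mathbb I\notin\mathcal D$. Second, $\mathcal X$ is a family of subsets of $M_{\mathsf F}$ containing a member of every cover. The patterns are the cases in which all boxed formulae are boxed variables.

Suppose $M$ holds at the root of a model on a frame in $\mathcal D$. By the first condition the frame has a cluster, and the root sees all of it. So $M$ and $M_{\mathsf T}$ hold throughout the cluster. The subsets of $M_{\mathsf F}$ holding at its individual points form a cover. Hence some premiss is realised in the same model. This also proves soundness of all substitution instances.

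For completeness, extend the boxed part of $X$ to a set $M$ that is maximal among the underivable sets of signed boxed formulae. If $M_{\mathsf F}=\varnothing$ and $\mathbb I\in\mathcal D$, then $X$ is realised on $\mathbb I$.

Otherwise there is a cover $\Delta_1,\dots,\Delta_j$ with every $M,M_{\mathsf T},\Delta_i$ underivable, since the new rule would derive $M$ if there were none. Extend these sets to maximal underivable sets $Y_1,\dots,Y_j$. The boxed part of each $Y_i$ is underivable and contains $M$, so it equals $M$. Use the $Y_i$ as a cluster and $X$ as a root that sees all of it. The frame is $\mathbb F_{j,0}\in\mathcal D$, and induction on formulae shows that each set holds at its own world.

*Case 2: $s=t=0$ and $c=1$.* Here $\mathcal D$ consists of $\mathbb C_1$ and possibly $\mathbb I$. We add two rules, read upwards. The first adds $\mathsf FA$ to a sequent containing $\mathsf F\Box A$. The second adds $\mathsf TA$ to a sequent containing $\mathsf T\Box A$, provided that $\mathbb I\notin\mathcal D$ or the sequent contains some $\mathsf F\Box A'$. Both are sound, because their conclusions can be realised only on $\mathbb C_1$.

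The set $X$ is realised on $\mathbb I$ if $\mathbb I\in\mathcal D$ and $X$ contains no $\mathsf F\Box A'$. Otherwise it is realised on $\mathbb C_1$. □

### 5.2 Calculi for the Shifts

**Definition 5.2** (Shifted calculi). For $h\in\{0,1,2\}$ with $h\ge\rho(L)$, the calculus $\mathcal R_h^d(L)$ has depth $d+h$ and the following rules:

- *trunk rules:* $\mathsf{Init}$, $\mathsf{Prop}$, $\Box_L$, $\Box_R$ and $\mathsf W$ at any node of level below $d$, with that node in the role of the trunk and its children in the role of limbs;
- *grafted rules:* any rule of $\mathcal R_h(L)$, applied to the subtree at a node of level $d$ whose proper ancestors contain no formulae.

This calculus is local, and it is finite if $h\ge1$. For $d=0$ it is $\mathcal R_h(L)$.

**Theorem 5.3** (Soundness, completeness and complexity). *The rules of $\mathcal R_h^d(L)$ preserve validity in $L^{(d)}$, and the calculus derives every valid nested sequent of depth at most $d+h$. For $h\ge1$ and fixed $L$ and $d$, it has a backwards proof search procedure in coNP.*

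*Proof.* We may assume $d\ge1$.

*Soundness.* The trunk rules are sound in all models. Consider a grafted rule at a node $u$ with proper ancestors $u_0,\dots,u_{d-1}$. Let $f$ be a rooted realisation of its conclusion in a standard $d$-model. The subtree at $u$ is realised in an attached frame. So some premiss $P$ of the underlying rule is realised at the root $w_d$ of a model on a frame in $\mathcal D$.

Take the disjoint union of the two models and add worlds $w_0,\dots,w_{d-1}$. Let $w_j$ see $w_{j+1}$ and all successors of $f(u_j)$. If we give $w_j$ level $j$, every edge from a level below $d$ raises the level by one. The result is therefore a $d$-model, and truth at the old worlds is unchanged. Send the empty node $u_j$ to $w_j$, use the chosen realisation on $P$, and use $f$ elsewhere. This realises a premiss of the grafted rule.

*Completeness.* Start from a valid nested sequent of size $N$. Apply the trunk rules other than $\mathsf W$ for as long as possible, under the provisos of steps 1 and 2 of Algorithm 1. Each node acquires at most $N$ new children. So there are $O(N^{d+1})$ nodes, and this phase takes $O(N^{d+2})$ steps on each branch.

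Let $H$ be a leaf of this phase that is not initial. It is valid, since we have only added formulae and nodes. Let $H_1,\dots,H_r$ be its subtrees at level $d$. Suppose all of them were satisfiable in $L$. Use the nodes of level below $d$ as worlds, with valuations as in Lemma 4.2, and attach models for the $H_i$. By induction on formulae, this realises $H$ in a standard $d$-model, a contradiction.

Hence some $H_i$ is valid in $L$. It is derivable in $\mathcal R_h(L)$ by Theorem 4.3 or Proposition 5.1. Empty all nodes of level below $d$ by $\mathsf W$, and copy that derivation using grafted rules.

*Complexity.* For $h\ge1$ there is no need to guess $i$. Run Algorithm 1 on $H_1$. Whenever a branch saturates, continue on that branch with $H_2$, and so on. If some $H_i$ is valid, every branch closes. All branches have polynomial length, and only premisses are chosen universally. □

**Corollary 5.4** (Cut admissibility). *Let $G$ have depth at most $d+h$ and let $u$ be one of its nodes. If the results of adding $\mathsf TA$ and of adding $\mathsf FA$ to $u$ are both derivable in $\mathcal R_h^d(L)$, then so is $G$.*

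*Proof.* Any realisation of $G$ realises one of the two. So $G$ is valid, and Theorem 5.3 applies. □

The complexity bound is optimal, because $L^{(d)}\subseteq L$ is consistent and hence conservative over classical propositional logic.

## 6 Lower Bounds on the Depth

The idea is to hide a subformula $B$ below the height that the rules can inspect. While it is hidden, a rule cannot distinguish $B$ from a weaker formula $B\vee\chi$. We choose $\chi$ so that the difference also ceases to matter when $B$ is exposed in a nested sequent of small depth.

### 6.1 Hiding a Subformula

Fix $e\ge1$ and variables $p_1,\dots,p_e$. A model is *coloured* if exactly one $p_i$ is true at each world, and $i$ is then the *colour* of that world. Let $\tau$ substitute $\gamma_i$ for $p_i$, where

$$\gamma_i=p_i\wedge\bigwedge_{j<i}\neg p_j\quad(i<e),\qquad\gamma_e=\bigwedge_{j<e}\neg p_j.$$

At each world of any model, exactly one $\gamma_i$ is true. In a coloured model, $\gamma_i$ is equivalent to $p_i$. By Lemma 2.3, the following are therefore equivalent:

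- $G\tau$ is satisfiable in $L^{(d)}$;
- $G$ has a realisation in a coloured $d$-model;
- $G$ has a rooted realisation in a coloured standard $d$-model.

We call such a $G$ *colour-satisfiable*.

Let $B$ be a compound formula, and put $B_0=B$ and $B_{j+1}=B_j\vee\bot$. For each $k$, let $A_k$ be a formula such that $B$ occurs exactly once in $\mathsf F\neg A_k$, with sign $\mathsf T$ and inside a subformula $B_k$. Let $\Phi_k$ be the set of signed subformulae of $\mathsf F\neg A_k$. Given a formula $\chi$, we write ${}^*$ for the operation of replacing $B$ by $B\vee\chi$ in formulae and nested sequents.

**Lemma 6.1** (Hiding). *Suppose that, for every $k$:*

1. *$\neg A_k\in L^{(d)}$;*
2. *$A_k^*$ is true at some world of a coloured $d$-model;*
3. *whenever $S$ is a nested sequent over $\Phi_k$ of depth at most $h$ and $S^*$ is colour-satisfiable, $S^*$ has a realisation in a coloured $d$-model such that $\chi\to B$ is true at the image of every node.*

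*Then there is no local calculus of depth $h$ for $L^{(d)}$.*

*Proof.* Suppose there is one, with height bound $k$. By condition 1 it derives $\mathsf F\neg A_k$, and every nested sequent in the derivation is over $\Phi_k$. By condition 2, the starred endsequent is colour-satisfiable. We show that this property passes from the conclusion of each inference to one of its premisses. That gives an infinite branch, which is impossible.

Let the inference be the instance under $\theta$ of a pattern with premisses $P_1,\dots,P_r$ and conclusion $P_0$. Define $\theta'(x)=\theta(x)^*$ for each variable $x$.

Let $\psi$ be a signed formula of the pattern. Then $\psi\theta\in\Phi_k$ contains $B$ at most once. We have $\psi\theta'=(\psi\theta)^*$ unless the main connective of this occurrence of $B$ belongs to $\psi$ itself. In that exceptional case the occurrence is at distance less than $k$ from the root of $\psi\theta$. Hence $\psi\theta'=\psi\theta=\mathsf TB_j$ for some $j<k$, whereas $(\psi\theta)^*$ is equivalent to $\mathsf T(B\vee\chi)$. In both cases:

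- wherever $\psi\theta'$ holds, so does $(\psi\theta)^*$;
- wherever $(\psi\theta)^*$ holds and $\chi\to B$ is true, $\psi\theta'$ holds.

Now let $(P_0\theta)^*$ be colour-satisfiable. By condition 3 and the second fact, so is $P_0\theta'$. Thus $P_0\theta'\tau$ is not valid. It is the conclusion of another instance of the same pattern, so some $P_i\theta'\tau$ with $i\ge1$ is not valid. Hence $P_i\theta'$ is colour-satisfiable, and by the first fact so is $(P_i\theta)^*$. □

To check condition 3 below, we start from a rooted realisation $f$ of $S^*$ in a coloured standard $d$-model $\mathfrak M$. We build a model $\mathfrak M'$ that contains the worlds of $\mathfrak M$ with their valuation, and prove:

> $(\mathrm P)$ If $\varphi\in\Phi_k$ and $\varphi^*$ holds at a world of $\mathfrak M$, then $\varphi^*$ holds at that world in $\mathfrak M'$.

In an induction on $\varphi$, only $\mathsf TB$ and the signed boxed formulae need attention.

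### 6.2 The Three Bounds

**Proposition 6.2.** *If $d\ge1$, there is no local calculus of depth $d-1$ for $L^{(d)}$.*

*Proof.* We use one colour and $A_k=\Diamond^dB_k$.

Suppose first that $c\ge1$. Put $B=\Diamond\Box\neg q\wedge\Diamond q$ and $\chi=\Diamond q$. Condition 1 holds because $\neg B\in\mathsf{K5}$. For condition 2, take a path of length $d$ ending in a reflexive point at which $q$ is true.

For condition 3, add to $\mathfrak M$ a reflexive point at which $q$ is false, and let every world of level below $d$ see it. This gives a $d$-model. The only member of $\Phi_k$ of the form $\mathsf T\Box E$ is $\mathsf T\Box\neg q$, and it is preserved. No witness is lost, and the truth value of $\chi$ is unchanged. So $(\mathrm P)$ holds, and $f$ is still a realisation. Its images have level below $d$, where $\Diamond\Box\neg q$, and hence $\chi\to B$, is now true.

If $c=0$, then $\mathcal D=\{\mathbb I\}$. Put $B=\Diamond\top$ and $\chi=\top$. Condition 1 holds because $\neg B\in L$, and a path of length $d$ gives condition 2. For condition 3, give every world of level below $d$ a new successor that has no successors. This is a $d$-model in which $B$ is true at all those worlds. Since $\Phi_k$ contains no $\mathsf T\Box E$, property $(\mathrm P)$ holds. □

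**Proposition 6.3.** *If $\rho(L)\ge1$, there is no local calculus of depth $d$ for $L^{(d)}$.*

*Proof.* There are two cases.

- (a) If $s\ge1$, put $\ell=d+1$ and $e=1$.
- (b) If $s=0$, then $t<c$ and $c\ge2$. Put $\ell=d$ and $e=t+1$.

In both cases $\mathbb C_e\in\mathcal D$. With a further variable $q$, let

$$B=\Diamond\Box\neg q,\qquad A_k=\Box^\ell q\wedge\Diamond^\ell\Big(\bigwedge_{i=1}^e\Diamond\gamma_i\wedge\Diamond B_k\Big),\qquad\chi=\bigwedge_{j=0}^{\ell}\Diamond^j\neg q.$$

*Condition 1.* Suppose $A_k$ is true at the root of a standard $d$-model. Then some world $w$ reached in $\ell$ steps satisfies $q\wedge\Diamond\Diamond\Box\neg q$ and has at least $e$ successors. This world lies in a cluster. In case (a), this is because $\ell=d+1$. In case (b), it is because the root of a frame $\mathbb F_{m,n}\in\mathcal D$ has at most $t$ successors. So some point of the cluster satisfies $\Box\neg q$ and sees $w$, a contradiction.

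*Condition 2.* Take a path of length $d$. In case (a), attach $\mathbb F_{1,1}$ to its end and make $q$ true only at the cluster point seen by the root of that frame. In case (b), attach $\mathbb C_{\max(e,2)}$ with all colours present and make $q$ true only at its root. In both cases another point of the cluster satisfies $\chi$, so $A_k^*$ is true at the start of the path.

*Condition 3.* Let $Y$ be a cluster with one point of each colour and with $q$ false throughout. Write $y(w)$ for its point with the colour of $w$. We claim:

$$\text{if }\chi\text{ is true at }w,\ \varphi\in\Phi_k\text{ and }\varphi^*\text{ holds at }w,\text{ then }\varphi^*\text{ holds at }y(w).\tag{2}$$

The worlds $w$ and $y(w)$ agree on $q$ and on the colours, which settles the $\Box$-free members of $\Phi_k$. The starred versions of $\mathsf T\Box^jq$, $\mathsf TA_k$ and $\mathsf F\neg A_k$ fail at $w$, because $\chi$ is true there. Every other member of $\Phi_k$ holds throughout $Y$, starred or not, since $\Box\neg q$, $B$ and all $\Diamond\gamma_i$ are true throughout $Y$.

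Form $\mathfrak M'$ from the disjoint union of $\mathfrak M$ and $Y$ by adding edges from each world $w$ of level below $d$, with $\chi$ evaluated in $\mathfrak M$:

- if $\chi$ is true at $w$, add an edge to $y(w)$;
- for each successor $v$ of $w$ at which $\chi$ is true, add an edge to $y(v)$.

This is a coloured $d$-model.

We verify $(\mathrm P)$. No witness is lost. New edges lead only to worlds where $q$ is false, so $\Box\neg q$ is preserved. Hence $B$ and $\chi$ are preserved. If $\Box^jq$ is true at $w$ with $1\le j\le\ell$, then $\chi$ is false at $w$ and at all its successors. So $w$ gains no edge, and the induction hypothesis applies to its successors. This proves $(\mathrm P)$. As $\neg\chi$ is equivalent to $\bigvee_{j\le\ell}\Box^jq$, it also shows that the truth value of $\chi$ is unchanged.

For each node $u$ of level $d$ with $\chi$ true at $f(u)$, move its image to $y(f(u))$. Such nodes are leaves of $S$. By (2), $(\mathrm P)$ and the second kind of new edge, the result is a realisation of $S^*$.

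The formula $B$ is true at the moved images. Any other image satisfying $\chi$ has level below $d$. It sees a point of $Y$, so it satisfies $B$ too. □

**Proposition 6.4.** *If $\rho(L)=2$, there is no local calculus of depth $d+1$ for $L^{(d)}$.*

*Proof.* Choose $m,n$ as in Definition 2.4. Put $e=m+n$ and $Q=\gamma_1\vee\dots\vee\gamma_m$, and let

$$B=\bigwedge_{i=m+1}^{e}\Diamond\gamma_i,\qquad A_k=\Diamond^d\Big(\Box Q\wedge\bigwedge_{i=1}^m\Diamond\gamma_i\wedge\Diamond\Diamond B_k\Big),$$

$$\pi=\bigwedge_{j=0}^{d+2}\Box^j\neg\Box Q,\qquad\chi=\neg Q\wedge\pi.$$

*Condition 1.* Suppose a world of level $d$ in a standard $d$-model satisfies the bracketed formula. It has at least $m$ successors, all satisfying $Q$, while the cluster has at least $n$ points falsifying $Q$. The attached frame is therefore $\mathbb F_{m',n'}$ with $m'\ge m$ and $n'\ge n$. By (1), this contradicts $\mathbb F_{m,n}\notin\mathcal D$.

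*Condition 2.* Attach $\mathbb F_{m,1}$ to the end of a path of length $d$. Give the $m$ points seen by its root the colours $1,\dots,m$, and give the remaining cluster point colour $m+1$. That point satisfies $\chi$, so $A_k^*$ is true at the start of the path.

*Condition 3.* Call a world of $\mathfrak M$ *plain* if $\pi$ is true there. In a standard $d$-model, any world reachable from $w$ is reachable in at most $d+2$ steps. So $w$ is plain iff $\Box Q$ is false at $w$ and at every world reachable from it. In particular, successors of plain worlds are plain.

Let $Y$ be a cluster with one point of each colour, and define $y(w)$ as before. Its frame is $\mathbb C_{m+n}\in\mathcal D$. Throughout $Y$, the formula $B$ is true and $\Box Q$ is false. We claim:

$$\text{if }w\text{ is plain},\ \varphi\in\Phi_k\text{ and }\varphi^*\text{ holds at }w,\text{ then }\varphi^*\text{ holds at }y(w).\tag{3}$$

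We use induction on $\varphi$. The case $\mathsf TB$ holds because $B$ is true in $Y$. The atomic and other propositional cases are immediate. The only member of $\Phi_k$ of the form $\mathsf T\Box E$ is $\mathsf T\Box Q$, and it fails at $w$. For $\mathsf F\Box E$, take a successor $v$ of $w$ at which $\mathsf FE^*$ holds. It is plain, so $\mathsf FE^*$ holds at $y(v)$, which $y(w)$ sees. This proves (3).

Form $\mathfrak M'$ from the disjoint union of $\mathfrak M$ and $Y$ by redirecting to $y(v)$ every edge from a world of level below $d$ to a plain world $v$. This is a coloured $d$-model.

Each world of $\mathfrak M$ sees the same colours as before, so the truth values of $B$ and $\Box Q$ are unchanged. So is that of $\pi$. Indeed, a path in $\mathfrak M$ to a world satisfying $\Box Q$ contains no plain world and therefore survives, while all newly reachable worlds lie in $Y$. Hence the truth value of $\chi$ is unchanged as well.

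This gives the cases $\mathsf TB$ and $\mathsf T\Box Q$ of $(\mathrm P)$. For $\mathsf F\Box E$, a witness $v$ either remains a successor, and the induction hypothesis applies, or it is replaced by $y(v)$, and (3) applies.

Call a node $u$ *moved* if $u$ or one of its ancestors has level at most $d$ and a plain image. Then $f(u)$ is plain. Put $f'(u)=y(f(u))$ for moved nodes, and $f'(u)=f(u)$ for the others. This map sends children to successors:

- if the parent is moved, so is the child, and both images lie in $Y$;
- if only the child is moved, it has level at most $d$, and the edge was redirected;
- if neither is moved, the edge leads to a non-plain world or lies in an attached frame, so it was kept.

By (3) and $(\mathrm P)$, the map $f'$ realises $S^*$ in $\mathfrak M'$.

The formula $B$ is true at the images of moved nodes. It remains to show that $\chi$ is false at $f(u)$ when $u$ is not moved. If $u$ has level at most $d$, then $f(u)$ is not plain. If $u$ has level $d+1$, the image $v$ of its parent is a non-plain root of an attached frame. Every world of that frame sees $f(u)$. If $Q$ were false at $f(u)$, then $v$ would be plain. So $Q$ is true at $f(u)$, and $\chi$ is false there. □

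*Proof of Theorem 2.6.* Part 1 is Theorem 5.3 and Corollary 5.4 with $h=\max(1,\rho(L))$. The upper bound in part 2 is Theorem 5.3 with $h=\rho(L)$. The lower bounds for ranks $0$, $1$ and $2$ are Propositions 6.2, 6.3 and 6.4, respectively. For $d=\rho(L)=0$ no lower bound is needed. □

**Corollary 6.5** (Scope of the original format). *For a Euclidean logic $L$, the following are equivalent:*

1. *$L$ has a local calculus on the grafted hypersequents of [KL16];*
2. *$L$ has a finite such calculus with admissible cut and coNP proof search;*
3. *for all $m,n\ge1$, if $\mathbb F_{m,1}$ and $\mathbb C_{m+n}$ validate $L$, then so does $\mathbb F_{m,n}$.*

*In particular, $\mathsf{K5U}$ has no such calculus.*

*Proof.* Condition 3 says that $\rho(L)\le1$. Apply Theorem 2.6 with $d=0$. □

**Corollary 6.6** (Strict hierarchy). *For every $d$, the logic $\mathsf{K5}^{(d)}$ has a finite cut-free calculus of trunk depth $d$ with coNP proof search, and it has no local calculus of smaller depth.*

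*Proof.* Apply Theorem 2.6 with $\rho(\mathsf{K5})=1$. □

For $d=1$ this confirms the conjecture of [KL16] on shift Euclideanity, and shows that the conjectured depth is optimal among local calculi.

## 7 Conclusion

Every Euclidean logic, and each of its shifts, has a finite cut-free calculus of bounded depth with proof search of optimal complexity. For local calculi, each shift costs exactly one level of nesting. The remaining cost is zero, one or two levels and depends only on the finite frames of the logic. Two levels are needed exactly when a root may see $m$ points while missing another, but may not see just $m$ points of some larger cluster that the logic allows.

**Future work.** It would be useful to have stepwise cut reductions for the new structural rules. We have also left open whether depth $d$ can always be attained by a finite calculus in rank $0$. Finally, one may ask for which further extensions of K5 the interpolation method of [GJK23] can be carried out in these calculi.
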